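# One Spare Column: A Short Proof of DFST-Grid Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the universality theorem of Papazov, D'Angelo, and Flammarion for Differentiable Finite-State Transducers (DFSTs), with the original dimensions in all three arithmetic regimes. The substantial case concerns Softmax DFSTs in exact arithmetic, where finite logits force every transition probability to be positive. We use the agent's one-hot tables as logits and append one column that makes the columns average to the uniform distribution. This rule builds the recurrence and both readouts, and its correctness takes one line of algebra. The proof also explains the extra dimension in the theorem: a $d$-state agent needs only $d$ dimensions until it stops, whereas tie-free emulation on all read sequences can require $d+1$.

## 1 Introduction

Gradient descent can recover an algorithm only if the model class contains that algorithm. Papazov et al. (2026) base their framework for differentiable exact learning on a guarantee of this kind. Their DFST-Grid Universality theorem says that input-indexed linear recurrences reproduce every finite-state agent on an unbounded grid, and hence every Turing machine.

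For unconstrained weights, one-hot encoding proves the claim. Softmax weights pose a real obstacle. Every step leaks probability into every state, so the trace of the true state fades exponentially. Meanwhile, the leaked mass collects on states with many predecessors and can outweigh that trace. We remove this obstacle with two ingredients.

**Softened One-Hot Columns.** An argmax ignores a uniform background. We therefore represent a state by a uniform vector with one raised coordinate, and we never keep track of the height of this peak. The softmax of a one-hot vector already has this shape.

**One Spare Column.** The background stays uniform precisely when the columns of each matrix average to the uniform distribution. A single unused state gives us a free column with which to enforce this condition.

The construction thus reads:

$$\boxed{\text{Softened One-Hot Columns}+\text{One Spare Column}=\text{Exact Emulation}}$$

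**Main Contributions.**

1. **A Short Proof of Universality.** We prove all three parts of the theorem. The softmax case needs no change of coordinates, no separate readout construction, no sufficiently small constants, and no formula for the hidden trajectory.
2. **The Role of the Extra Dimension.** Until the agent stops, its halting state can supply the spare column, which lowers the dimension to $d$. For tie-free emulation on all read sequences, $d+1$ is optimal for every $d\ge3$. The universality proof uses neither fact.

**Remark.** Balancing row sums with an extra state goes back to Turakainen (1969, 1975), and Rote (2024) gives the version closest to ours. Our subject is Theorem 2.5 of Papazov et al. (2026). We do not revisit their separate results on certifying particular trained controllers.

**Paper Organization.** Section 2 fixes the definitions and states the theorem. Section 3 presents the construction and the dimension results. Appendix A covers earlier work, and Appendix B contains the complete universality proof.

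## 2 Preliminaries

We adopt the models of Papazov et al. (2026). For a nonempty finite set $Y$, we write $e_y\in\mathbb R^Y$ for the one-hot vector of $y$, $\mathbf 1$ for the all-ones vector, and $u_Y=\mathbf 1/|Y|$ for the uniform distribution.

### 2.1 Grid Agents

Fix a finite alphabet $\Sigma$ with a blank $\lambda$, and let $\mathcal M=\{\mathtt L,\mathtt R,\mathtt U,\mathtt D,\mathtt S\}$ consist of four directions and a stop motion.

**Definition 2.1 (Grid Agent).** A grid agent has a finite state set $Q$, an initial state $q_0$, a halting state $q_f$, and, for each read symbol $x\in\Sigma$, three *tables*
$$\delta_x:Q\to Q,\qquad s_x:Q\to\Sigma,\qquad m_x:Q\to\mathcal M,$$
which give the next state, the written symbol, and the motion. Motion $\mathtt S$ always leads to $q_f$. At $q_f$, the three tables return $q_f$, $x$, and $\mathtt S$.

The agent acts on $\mathbb Z^2$ by repeatedly reading its current cell, overwriting that cell, and moving. A read sequence $x_1,x_2,\dots$ produces the states $q_t=\delta_{x_t}(q_{t-1})$.

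### 2.2 Differentiable Controllers

**Definition 2.2 (DFST and Softmax DFST).** An $n$-dimensional DFST consists of a vector $h_0\in\mathbb R^n$ and, for each $x\in\Sigma$, matrices $A[x]\in\mathbb R^{n\times n}$, $B[x]\in\mathbb R^{\Sigma\times n}$, and $C[x]\in\mathbb R^{\mathcal M\times n}$. On reading $x_t$, it writes $\arg\max B[x_t]h_{t-1}$, moves by $\arg\max C[x_t]h_{t-1}$, and sets $h_t=A[x_t]h_{t-1}$. In a Softmax DFST, $h_0$ and every matrix column are softmaxes of logit vectors.

**Definition 2.3 (Exact Emulation).** A controller exactly emulates an agent if, on every read sequence and at every step $t$, its two score vectors have unique maxima at $s_{x_t}(q_{t-1})$ and $m_{x_t}(q_{t-1})$.

Exact emulation implies identical executions on every grid, since equal actions lead to equal next readings.

**Theorem 2.4 (DFST-Grid Universality; Papazov et al., 2026).** *For every grid agent with $d$ states, each of the following classes contains an exact emulator:*

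1. *DFSTs of dimension $d$, at any finite precision;*
2. *Softmax DFSTs of dimension $d+1$ with finite logits, in exact real arithmetic;*
3. *Softmax DFSTs of dimension $d$, in any rounded arithmetic where softmax can return each one-hot vector and matrices with one-hot columns act exactly on one-hot vectors.*

Grid agents include all Turing machines, so each class is Turing-complete on the grid.

## 3 Construction and Discussion

### 3.1 The Spare Column

For part 2, we index the hidden coordinates by $I=Q\cup\{*\}$, where $*$ is a new element. Each table $f:Q\to Y$ becomes the matrix $P_f\in\mathbb R^{Y\times I}$ with columns
$$P_f\,e_q=p_{f(q)}\quad(q\in Q),\qquad\quad P_f\,e_*=(d+1)\,u_Y-\sum_{q\in Q}p_{f(q)}, \tag{1}$$
where
$$p_y=\operatorname{softmax}\!\big(\log(1+\tfrac1d)\,e_y\big)=\frac{d\,\mathbf 1+e_y}{d\,|Y|+1}.$$

**A Merging Transition.** Take $Q=\{1,2\}$ and $Y=I$, and let $f$ send both states to $1$. Then
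$$P_f=\frac17\begin{pmatrix}3&3&1\\2&2&3\\2&2&3\end{pmatrix},\qquad P_f\cdot\frac17\begin{pmatrix}2\\3\\2\end{pmatrix}=\frac1{49}\begin{pmatrix}17\\16\\16\end{pmatrix}.$$
The last column equalizes the row sums. The peak moves from state $2$ to state $1$, and the background stays flat.

**Comparison with the Original Proof.** Table 1 lists what the argument removes. As in the original construction, the margins decay with time, so part 2 relies on exact arithmetic.

**Table 1: Ingredients of the Exact-Arithmetic Softmax Proof.**

| | Papazov et al. (2026, Appendix B.1) | This paper |
|---|---|---|
| Coordinates | A zero-sum embedding, a left inverse, and three identities for them | The agent's states and one spare index |
| Readouts | A second construction with a centering matrix | The same rule as the recurrence |
| Positivity | Three sufficiently small constants | One explicit inequality |
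| Correctness | Closed forms for hidden states and scores | Peaks map to peaks |

### 3.2 When the Extra Dimension Matters

A grid execution ends at its first stop motion, so it never uses the transitions out of $q_f$. That column can therefore do the balancing.

**Proposition 3.1 (No Extra Dimension until Stopping).** *For every $d$-state grid agent, some $d$-dimensional Softmax DFST with finite logits satisfies the condition of Definition 2.3, in exact arithmetic, at all steps up to and including the first stop motion. In particular, it reproduces every halting or nonhalting grid execution.*

Remaining correct after the stop can cost exactly one more dimension.

**Proposition 3.2 (Sharpness).** *For every $d\ge3$, some $d$-state grid agent has no exact emulator among the Softmax DFSTs of dimension at most $d$ with finite logits in exact arithmetic.*

Appendix C proves both propositions.

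## 4 Conclusion

Positive stochastic matrices can track a finite-state agent forever if their leakage stays uniform. One column per matrix enforces this condition, after which the softmax case follows from the same induction as the one-hot case.

## Organization of the Appendix

- **Appendix A** traces the ideas behind the construction.
- **Appendix B** proves Theorem 2.4 without any outside result.
- **Appendix C** proves the two statements about hidden dimension.

## A Related Work

**One-Hot Emulation.** Encoding an automaton by zero-one matrices is classical. Papazov et al. (2025) apply this encoding to DFSTs, and Zubić et al. (2026, Lemma 12) apply it to selective state-space models. Papazov et al. (2026) observe that it survives a saturating softmax. We keep this argument for parts 1 and 3, and our simplification concerns part 2.

**Positive Stochastic Automata.** Turakainen (1969, 1975) converts weighted automata into stochastic ones by bordering the matrices to equalize row and column sums and then adding a constant matrix. His 1975 conversion uses two extra states. Rote (2024, Sections 2.5–2.7) streamlines the method for matrices with unit column sums. He appends one state with a possibly negative balancing column, mixes with the uniform matrix, expands the resulting matrix products, and shifts the starting vector.

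The balancing idea belongs to this line of work. Indeed, our transition matrices equal those that Rote's steps produce from one-hot matrices with mixing weight $1/(d^2+d+1)$. We soften first and balance last, which avoids signed intermediate matrices. We also replace the product expansion by a one-step invariant, which holds for rectangular matrices and so covers both readouts.

**Decaying Margins.** Rabin (1963) shows that positive probabilistic automata with an isolated cut-point recognize only languages determined by a bounded suffix. This explains why margins decay in both the original construction and ours.

## B Proof of Universality

We say that $v\in\mathbb R^Y$ *peaks at* $y$ if $v=a\,u_Y+b\,e_y$ with $a\ge0$ and $b>0$. Such a vector has its unique maximum at $y$. In particular, $p_y$ is a strictly positive probability vector that peaks at $y$.

**Lemma B.1 (Spare Column).** *Let $Q$ be a set with $d\ge1$ elements, and let $f:Q\to Y$. The columns of the matrix $P_f$ in (1) are strictly positive probability vectors. If $v$ peaks at $q\in Q$, then $P_fv$ peaks at $f(q)$.*

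*Proof.* Only the spare column needs checking. Its entries sum to $(d+1)-d=1$. They are positive because each of the $d$ subtracted vectors has all entries below $(d+1)/(d|Y|)$.

The $d+1$ columns average to $u_Y$, which means that $P_fu_I=u_Y$. Hence
$$P_f\,(a\,u_I+b\,e_q)=a\,u_Y+b\,p_{f(q)},$$
and this vector peaks at $f(q)$. ∎

*Proof of Theorem 2.4.* In each case, $A[x]$, $B[x]$, and $C[x]$ encode the tables $\delta_x$, $s_x$, and $m_x$.

**One-Hot Weights (Parts 1 and 3).** Encode a table $f$ by the matrix with columns $e_{f(q)}$, and set $h_0=e_{q_0}$. Multiplying by $e_q$ selects column $q$. By induction, $h_t=e_{q_t}$, and the scores are the one-hot vectors of the agent's actions. Each inner product adds zeros and at most a single one, so it is exact at every precision. The arithmetic of part 3 produces these same weights and products by hypothesis.

**Finite Logits in Exact Arithmetic (Part 2).** Encode a table $f$ by $P_f$, viewing $\delta_x$ as a map into $I$, and set $h_0=p_{q_0}\in\mathbb R^I$. A strictly positive probability vector is the softmax of its entrywise logarithm, so these weights define a $(d+1)$-dimensional Softmax DFST with finite logits. The vector $h_0$ peaks at $q_0$. If $h_{t-1}$ peaks at $q_{t-1}$, then Lemma B.1 shows that $h_t$ peaks at $q_t$ and that the scores peak at $s_{x_t}(q_{t-1})$ and $m_{x_t}(q_{t-1})$. Induction completes the proof. ∎

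## C Hidden Dimension of Softmax DFSTs

### C.1 The Halting State as the Spare Column

*Proof of Proposition 3.1.* Index the hidden coordinates by $Q$, and let $h_0$ be a strictly positive probability vector that peaks at $q_0$. If $d=1$, set $A[x]=(1)$. Otherwise, obtain $A[x]$ by applying Lemma B.1 to the restriction $\delta_x:Q\setminus\{q_f\}\to Q$, with $d-1$ in place of $d$ and $*=q_f$.

Then $h_t$ peaks at $q_t$ up to and including the first visit to $q_f$. The agent emits $\mathtt S$ no later than the following step. It therefore suffices to construct readouts that decode a peak at any $q\in Q$.

For an output table $f:Q\to Y$, take the matrix $P$ with strictly positive probability columns
$$Pe_q=(1-c_q)\,u_Y+c_q\,e_{f(q)},\qquad c_q=\frac1{2\,|f^{-1}(f(q))|}.$$
These columns sum to a constant vector plus half the indicator of $f(Q)$. Thus $Pu_Q$ attains its maximum at every element of $f(Q)$, while $Pe_q$ has its unique maximum at $f(q)$. For $a\ge0$ and $b>0$, the vector $P(a\,u_Q+b\,e_q)$ consequently has its unique maximum at $f(q)$. ∎

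### C.2 An Agent That Needs the Extra Dimension

We use the convergence theorem for finite Markov chains (Levin and Peres, 2017, Theorem 4.9) in the following form. If a square matrix $A$ has strictly positive probability columns, then there is a probability vector $\pi$ such that $A^th\to\pi$ for every probability vector $h$.

*Proof of Proposition 3.2.* Let $N=\{1,\dots,d-1\}$, $Q=N\cup\{q_f\}$, and $q_0=1$. The agent always rewrites the symbol it reads. The blank permutes $N$ cyclically with motion $\mathtt R$. For each proper subset $K\subsetneq N$, a symbol $x_K$ sends the states in $K$ to $q_f$ with motion $\mathtt S$ and fixes the states in $N\setminus K$ with motion $\mathtt R$. Every state is reachable.

Suppose that an exact emulator has dimension $n\le d$. Say that $h$ *represents* $q$ if some read sequence takes the controller to $h$ and the agent to $q$, and fix a representative $v_q$ of each state. The linear functional
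$$\varphi_K(h)=(C[x_K]h)_{\mathtt R}-(C[x_K]h)_{\mathtt S}$$
is positive on representatives of states in $N\setminus K$ and negative on representatives of all other states.

**Limits Force Ties.** The symbol $x_\varnothing$ fixes every state. Hence the common limit $\pi$ of the sequences $A[x_\varnothing]^tv_q$ is a limit of representatives of each state. For $j\in N$, the vector $w_j=A[x_{\{j\}}]\pi$ is then a limit of representatives of each state other than $j$. A functional vanishes at any point approached through both signs, so
$$\varphi_K(\pi)=0\ \text{ for all }K\subsetneq N,\qquad \varphi_K(w_j)=0\ \text{ whenever }K\cup\{j\}\ne N. \tag{2}$$

**The Limit Is a Convex Combination.** The $d$ vectors $v_q-\pi$ have coordinate sum zero and thus lie in a space of dimension $n-1<d$. Choose a nontrivial relation $\sum_q c_q(v_q-\pi)=0$ with $c_{q_f}\ge0$. If some coefficient were negative, the proper subset $K=\{i\in N:c_i\ge0\}$ would give
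$$0=\sum_q c_q\,\varphi_K(v_q)<0.$$
All coefficients are therefore nonnegative, and $\pi$ is a convex combination of the $v_q$.

**Too Many Ties.** It follows that $w_j$ is a convex combination of representatives of states other than $j$. Hence $\varphi_{N\setminus\{j\}}(w_j)<0$, while (2) shows that this functional vanishes at $\pi$ and at every other $w_k$. The $d$ vectors $\pi,w_1,\dots,w_{d-1}$ are thus linearly independent and span $\mathbb R^n$. Since $|N|\ge2$, equation (2) makes $\varphi_\varnothing$ vanish on all of them. This contradicts $\varphi_\varnothing(v_1)>0$. ∎
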